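# Optimal Sample Complexity for Model Alignment with Human Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Bayati (2024) align an $s$-sparse linear model in $\mathbb R^d$ by selecting features with noisy labels and then refining the coefficients with human comparisons. Suppose the evaluator's advantage over guessing decays with exponent $\kappa\in(0,1]$ near the truth. Their main theorem reaches $\ell_\varrho$ error $\varepsilon$ with $\widetilde O(s^{1+2\kappa/\varrho}\varepsilon^{-2\kappa})$ comparisons. We lower the leading term to $s^{1-\kappa+2\kappa/\varrho}\varepsilon^{-2\kappa}$, for every norm and every design that meets their conditions, by asking comparisons on the first-stage samples. For bounded features, both the labels and the minimum-signal assumption can be dropped at the price of a factor $\log d$. We also prove matching lower bounds for all algorithms that mix labels and comparisons adaptively. The leading terms agree up to constants when $\kappa<1$ or the evaluator is symmetric, and up to $\log^2(2s)$ otherwise. As a consequence, in Euclidean norm the condition under which comparisons beat labels does not involve the sparsity.

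## 1. Introduction

An expert who cannot name a demand or a risk score accurately can often tell which of two predictions is closer to it. Cao and Bayati (2024) turn this observation into a two-stage method, SL+LHF. Lasso first selects the relevant features from noisy labels. Probabilistic bisection then tunes one coefficient at a time from the expert's choices. Their main result, Theorem 5, bounds the number of labels and comparisons needed for $\ell_\varrho$ error $\varepsilon$ by

$$
\widetilde O\left(\frac{\sigma^2}{\beta^2}+\frac{s}{\mu^2}+\frac{s^{1+2\kappa/\varrho}}{c^2\varepsilon^{2\kappa}}\right).\tag{1.1}
$$

Here $\sigma$ is the label noise, $\beta$ is a lower bound on the magnitudes of the nonzero coefficients, and $c,\kappa,\mu$ describe the evaluator. From (1.1) they derive their label-noise-to-comparison-accuracy (LNCA) condition: for $\varrho=2$, comparisons pay off when $\sigma^2/s^\kappa\gtrsim\varepsilon^{2-2\kappa}$.

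This condition suggests that comparisons lose their value as the model grows. It rests on an upper bound for one procedure, however, and the authors leave open how best to select the samples to be compared. We therefore ask:

> *How many labels and comparisons does alignment require, and which of the two should be bought?*

Our answer starts from a conversion. We show that about $c^{-2}h^{-2\kappa}$ comparisons on a sample yield a nearly unbiased estimate of its true prediction with standard deviation $h$. We call this estimate a *pseudo-label*. Each dense sample carries information about all coefficients, and the errors of independent pseudo-labels cancel in a regression. Predictions therefore need only be accurate to $\sqrt s$ times the desired accuracy of a coefficient. This saves a factor $s^\kappa$.

### 1.1. Our Contributions

**A faster refinement stage.** Theorem 2 keeps the design conditions and the order of the label budget of Cao and Bayati, and divides the last term of (1.1) by $s^\kappa$. The dependence on $s$ falls from $s^{1+\kappa}$ to $s$ in $\ell_2$, and from $s$ to $s^{1-\kappa}$ (up to logarithms) in $\ell_\infty$. Our comparisons concern predictions on actual samples, as in their Section 6. This is necessary: with coordinate comparisons alone, the exponent in (1.1) cannot be improved (Theorem 4).

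**Alignment without labels.** In SL+LHF, a feature that Lasso misses is never recovered. Theorem 3 shows that comparisons can select the features themselves. For bounded designs it needs no labels and no lower bound on the coefficients.

**Matching lower bounds.** Theorem 4 holds for every adaptive algorithm, even one that may query arbitrary bounded feature vectors. It yields the minimax sample complexity (Corollary 1).

**Managerial implications.** In $\ell_2$, the threshold between labels and comparisons is $c^2\sigma^2\asymp\varepsilon^{2-2\kappa}$. A large number of relevant features is thus no reason to prefer labels.

## 2. Literature Review

*Learning from comparisons.* The closest work is Cao and Bayati (2024). We use their model, and our statement numbers refer to the revised version of their paper. Ge et al. (2024) learn linear utilities from synthesized pairwise queries. Dong et al. (2026) divide a budget between labels and preferences over machine predictions. To our knowledge, no earlier work improves (1.1) under its design conditions or gives a matching lower bound.

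*Noisy bisection and active learning.* Noisy bisection goes back to Horstein (1963); see also Frazier et al. (2019). The scalar rate $h^{-2\kappa}$ is that of Castro and Nowak (2008), and our Lemma 1 is a routine mean-square version of it. Wang and Singh (2016) and Zhang and Li (2021) treat halfspaces under related noise conditions and distributional assumptions. Baraniuk et al. (2017) use adaptive thresholds in one-bit compressed sensing. We work with a fixed design and with every $\ell_\varrho$ norm.

*Debiasing.* The random telescoping sum in Section 4.2 is due to McLeish (2011) and Rhee and Glynn (2015). McLeish already applies it to root finding, and Asi et al. (2021) apply the same idea to stochastic optimization. Chen et al. (2026) show that $\ell_\infty$ sparse recovery is much harder when the signal and noise may depend on the design. A similar effect is the reason we debias.

*Sample selection and sparse regression.* We select samples with the sparsifier of Batson et al. (2012). Chen and Price (2019) use such sparsifiers for active regression. Lemma 3 is the primal–dual witness argument of Wainwright (2009). Algorithm 3 borrows decreasing penalties from Agarwal et al. (2012) and recentering from Johnson and Zhang (2013).

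*Lower bounds.* Arias-Castro et al. (2013) bound the power of adaptive Gaussian measurements. With comparisons there is a further difficulty, because a well-placed threshold is more informative than a badly placed one. We control threshold placement through the regret bound for exponential weights (Cesa-Bianchi and Lugosi 2006).

## 3. Model

### 3.1. Sparse Linear Model and Noisy Labels

The parameter $\theta^*\in\mathbb R^d$ has an unknown support $S$ of known size $s$. The learner holds nonzero samples $x_1,\dots,x_n$, which form the rows of a matrix $X$. Write $V=X^\top X/n$ and $\|u\|_V^2=u^\top Vu$. Let $V_S$ be the principal submatrix on $S$, and let $V_{Sj}$ be column $j$ restricted to $S$.

The true prediction at $x$ is $y_x=x^\top\theta^*$. A *label* at $x$ is $y_x$ plus fresh centered $\sigma$-sub-Gaussian noise.

**Assumption 1 (Design).** For known constants $\alpha_1\in[0,1)$ and $\alpha_2,c_{\min},C>0$:

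- (I) $\|V_S^{-1}V_{Sj}\|_1\le\alpha_1$ for all $j\notin S$, and $\|V_S^{-1}\|_{\infty\to\infty}\le1/\alpha_2$;
- (II) $\lambda_{\min}(V_S)\ge c_{\min}$, and $V_{jj}\le C^2$ for all $j$.

Assumption 5 of Cao and Bayati implies these conditions, by their Lemma 8.

### 3.2. Comparison Model

Fix a granularity $\Delta>0$. A *comparison* $(x,t)$ shows the evaluator two models that predict $t-\Delta/2$ and $t+\Delta/2$ on $x$. The answer is $Z=1$ if the larger prediction is chosen and $Z=-1$ otherwise. Each answer uses fresh randomness. In the random utility model with Gumbel scale $\gamma$, its mean is

$$b_x(t)=\tanh\big(D_x(t)/(2\gamma)\big),$$

where $D_x(t)$ is the utility of the larger prediction minus that of the smaller. The functions $b_x$ are unknown.

**Assumption 2 (Comparison accuracy).** For known $c>0$, $\kappa\in(0,1]$ and $\mu\in(0,1/2]$, every sample $x$ and threshold $t$ satisfy

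$$\operatorname{sgn}(y_x-t)\,b_x(t)\ge g(|y_x-t|),\qquad g(v):=\min\{cv^\kappa,\mu\}.$$

Only thresholds inside the search intervals matter. On those intervals, Assumption 2 follows from Assumptions 1 and 3 of Cao and Bayati imposed on each sample, by their Lemmas 3 and 6. Our $\mu$ is their $\underline\mu_a$, capped at $1/2$.

We call the evaluator *symmetric* if $b_x(y_x+v)=-b_x(y_x-v)$ for all $x$ and $v$. Any utility that depends only on the absolute prediction error is symmetric, including the leading example of Cao and Bayati. Set

$$\Lambda=\begin{cases}1,&\text{if }\kappa<1\text{ or the evaluator is known to be symmetric},\\ \log^2(2s),&\text{otherwise.}\end{cases}$$

For $\varrho\in[1,\infty]$, an output $\hat\theta$ solves the *$(\varepsilon,\delta)$-alignment problem* if $\mathbb P(\|\hat\theta-\theta^*\|_\varrho\le\varepsilon)\ge1-\delta$. Throughout,

$$r=\varepsilon s^{-1/\varrho}$$

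denotes the corresponding precision per coefficient. Unless stated otherwise, $O(\cdot)$ hides constants that depend only on $\kappa$ and the design constants. The notation $\widetilde O(\cdot)$ also hides logarithms.

## 4. Human Comparison on a Single Sample

Fix a sample $x$, and suppose we know that $|y_x-t_0|\le R$.

### 4.1. Shrinking Bisection

Algorithm 1 keeps three quarters of its interval in each step. A vote taken close to $y_x$ is unreliable, but in that case either outcome keeps $y_x$ in the interval.

> **Algorithm 1: SB (Shrinking Bisection).** Input: $x,t_0,R$ and accuracy $h$.
>
> 1. Set $R_k=(3/4)^kR$ and $K=\min\{k\ge0:R_k\le h/2\}$.
> 2. For $k=0,\dots,K-1$, ask $n_k=\lceil4(K-k)/g(R_k/2)^2\rceil$ comparisons at $(x,t_k)$. Set $t_{k+1}=t_k\pm R_k/4$ according to the majority, breaking ties with a fair coin.
> 3. Return $t_K$.

**Lemma 1.** *Under Assumption 2, $\mathbb E(t_K-y_x)^2\le h^2$. The number of comparisons is deterministic and is $O\big(c^{-2}h^{-2\kappa}+\mu^{-2}\log^2(2+R/h)\big)$.*

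Accuracy alone does not suffice for our purpose.

**Example 1.** Let $X$ be an $s\times s$ Hadamard matrix whose first column is all ones. Then $\theta_1^*$ is the average of the $s$ true predictions. If every prediction is overestimated by $h$, so is $\theta_1^*$. If the errors are independent and centered, the error in $\theta_1^*$ is only of order $h/\sqrt s$. ♣

### 4.2. Removing the Bias

Fix a relative bias $\omega\in(0,1]$ and put

$$J=\lceil\log_2(1/\omega)\rceil,\quad q=2^{-(1+\kappa)},\quad\Gamma=\sum_{j=0}^J2^{-(1-\kappa)j},\quad h_j=\frac{2^{-j}h}{4\sqrt\Gamma}.$$

Draw a level $G\in\{0,\dots,J\}$ with $\mathbb P(G\ge j)=q^j$. For each $j\le G$, let $\hat y_j$ be the output of an independent run of SB with accuracy $h_j$. The pseudo-label is

$$\tilde y=\hat y_0+\sum_{j=1}^Gq^{-j}(\hat y_j-\hat y_{j-1}).\tag{4.1}$$

For a symmetric evaluator we use a simpler rule. Draw $U$ uniformly from $[-R/\omega,R/\omega]$, and let $\tilde y$ be the output of SB with center $t_0+U$, radius $R+R/\omega$ and accuracy $h$.

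**Proposition 1 (Pseudo-labels).** *Under Assumption 2,*

$$\mathbb E(\tilde y-y_x)^2\le h^2,\qquad|\mathbb E\tilde y-y_x|\le\omega h.$$

*The number of comparisons is determined by coins tossed before any query. Its mean is*

$$O\Big(\Lambda_\omega c^{-2}h^{-2\kappa}+\mu^{-2}\log^2\frac{2+R/h}{\omega}\Big).$$

*Here $\Lambda_\omega=1$ if $\kappa<1$ or the symmetric rule is used, and $\Lambda_\omega=\log^2(2/\omega)$ otherwise. The constant depends only on $\kappa$.*

The average of $\lceil\sigma^2/h^2\rceil$ labels has the same two statistical properties. Labels and comparisons can therefore be exchanged in the algorithms below.

## 5. Model Alignment from Pseudo-Labels

### 5.1. Refinement on a Known Support

Pseudo-labels have heavy tails and a random cost. The following form of the standard median trick handles both.

**Lemma 2 (Boosting).** *Suppose a procedure returns $W\in\mathbb R^k$ with $\mathbb E(W_j-\vartheta_j)^2\le\nu^2$ for all $j$. Suppose its number of queries is determined by coins tossed in advance and has mean $N$. Let*

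$$p=\lceil\min\{\varrho,\log_2k\}+\log_2(2/\delta)\rceil.$$

*Run the procedure $2p+1$ times independently. Before each run, redraw the coins until the planned cost is at most $2N$. Then the coordinatewise median $\widehat W$ satisfies $\|\widehat W-\vartheta\|_\varrho\le6\nu k^{1/\varrho}$ with probability at least $1-\delta$.*

The price of precision $h^{-2}$ is proportional to $(h^{-2})^\kappa$, which is concave. It is therefore economical to concentrate the comparisons on few samples.

Theorem 3.1 of Batson et al. (2012), applied in the span of the vectors, states the following. For any $v_1,\dots,v_n\in\mathbb R^k$, one can compute in polynomial time scalars $a_i\ge0$, at most $4k$ of them nonzero, such that

$$\sum_i v_iv_i^\top\preceq\sum_i a_iv_iv_i^\top\preceq9\sum_i v_iv_i^\top.$$

Let $z_i=(x_i)_S$. Apply the theorem to $v_i=(z_i,1)/\sqrt n$ and set $w_i=a_i/n$. The two diagonal blocks give

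$$V_S\preceq A:=\sum_iw_iz_iz_i^\top\preceq9V_S,\qquad\sum_iw_i\le9,\qquad|\{i:w_i>0\}|\le8s.\tag{5.1}$$

> **Algorithm 2: SCS (Sparsified Comparison Selection).** Input: $S$, and $\theta^{(1)}$ supported on $S$ with $\|\theta^{(1)}-\theta^*\|_\infty\le\beta$.
>
> 1. Compute the weights (5.1). Set $\tau=r\sqrt{c_{\min}}/9$ and $\omega=(8s)^{-1/2}$.
> 2. For each $i$ with $w_iz_i\ne0$, obtain a pseudo-label $\tilde y_i$ with center $x_i^\top\theta^{(1)}$, radius $\beta\|z_i\|_1$ and accuracy $\tau/\sqrt{w_i}$. Form $W=A^{-1}\sum_iw_iz_i\tilde y_i$.
> 3. Boost Step 2 by Lemma 2. Return the median, extended by zero outside $S$.

**Theorem 1 (Sample complexity of SCS).** *Under Assumptions 1(II) and 2, SCS solves the $(\varepsilon,\delta)$-alignment problem. Let $p$ be as in Lemma 2 with $k=s$. On every sample path, the number of comparisons is*

$$O\left(p\,\Lambda\,\frac{s^{1-\kappa+2\kappa/\varrho}}{c^2c_{\min}^\kappa\varepsilon^{2\kappa}}+\frac{ps}{\mu^2}\log^2\Big(2s+\frac{Cs\beta}{r\sqrt{c_{\min}}}\Big)\right).$$

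*The constant depends only on $\kappa$.*

Theorem 1 contains both refinement rates of Cao and Bayati. The pool $\{e_j:j\in S\}$ has $c_{\min}=1/s$, which gives the last term of (1.1). A pool of $s$ samples with least singular value $\sigma_0$ has $c_{\min}=\sigma_0^2/s$. This gives the $\ell_2$ rate $s^{1+\kappa}(\sigma_0\varepsilon)^{-2\kappa}$ of their Proposition 3. That rate is linear in $s$ if the pool contains a basis with $\sigma_0\asymp\sqrt s$, but even an orthogonal design need not contain one.

**Example 2.** Delete one column from a Hadamard matrix of order $s+1$. The resulting design has $V=I$. Removing any row $z$ leaves the Gram matrix $(s+1)I-zz^\top$, whose least eigenvalue is $1$. Hence every basis has $\sigma_0=1$. The earlier guarantee scales as $s^{1+\kappa}$, and that of Theorem 1 scales as $s$. ♣

### 5.2. Complexity of the Two-Stage Framework

Lasso uses the responses only through an estimate $f$ of $V\theta^*$. Define

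$$\operatorname{Lasso}(f,\lambda)=\arg\min_\theta\ \tfrac12\theta^\top V\theta-f^\top\theta+\lambda\|\theta\|_1,$$

with value $0$ if there is no unique minimizer.

**Lemma 3.** *Under Assumption 1, suppose $\|f-V\theta^*\|_\infty\le(1-\alpha_1)\lambda/4$. Then the minimizer $\hat\theta$ is unique, is supported in $S$, and satisfies*

$$\|\hat\theta-\theta^*\|_\infty\le2\lambda/\alpha_2,\qquad\|\hat\theta-\theta^*\|_V\le2\lambda\sqrt{s/\alpha_2}.$$

The two-stage method labels each sample once, obtaining a vector $Y$. It computes $\theta^{(1)}=\operatorname{Lasso}(X^\top Y/n,\alpha_2\beta/4)$, with support $\hat S$. If $|\hat S|=s$ and $\lambda_{\min}(V_{\hat S})\ge c_{\min}$, it runs SCS on $\hat S$. Otherwise it returns $\theta^{(1)}$.

**Theorem 2 (Two-stage sample complexity).** *Suppose Assumptions 1 and 2 hold, $\min_{j\in S}|\theta_j^*|\ge\beta$, and*

$$n\ge\frac{512\,C^2\sigma^2\log(2d/\delta)}{(1-\alpha_1)^2\alpha_2^2\beta^2}.$$

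*Then $\mathbb P(\|\hat\theta-\theta^*\|_\varrho\le\varepsilon)\ge1-2\delta$. With $p$ as in Theorem 1, the method uses $N_1=n$ labels and, on every sample path,*

$$N_2=O\left(p\,\Lambda\,\frac{s^{1-\kappa+2\kappa/\varrho}}{c^2\varepsilon^{2\kappa}}\right)+\widetilde O\left(\frac s{\mu^2}\right)$$

*comparisons.*

At the smallest admissible $n$, the total is (1.1) with its last term divided by $s^\kappa$. That term also no longer carries a logarithm of $1/\varepsilon$.

### 5.3. Feature Selection by Comparisons

We next estimate $V\theta^*$ from comparisons. Suppose $\|\theta^*\|_\infty\le\bar\beta$ for a known $\bar\beta$, and suppose all entries of $X$ lie in $[-L,L]$ with $L\ge1$. From here on, $L$ counts as a design constant.

Algorithm 3 halves its error in each round. It samples only the residual of the current model, so the sampling noise shrinks together with the error.

> **Algorithm 3: CL (Comparison Lasso).** Input: precision $v$ and confidence $\delta$.
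>
> 1. Set $\lambda_k=2^{k-1}\alpha_2v$, $\ \bar h_k=4\lambda_k\sqrt{s/\alpha_2}$, $\ m=\lceil2^{16}L^2s/(\alpha_2(1-\alpha_1)^2)\rceil$ and $\omega=m^{-1/2}$. Set $R=Ls\bar\beta$, $\ K=\min\{k\ge0:\bar h_k\ge R\}$ and $\hat\theta=0$.
> 2. For $k=K,K-1,\dots,0$:
>    - (a) Draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,n\}$. Obtain pseudo-labels $\tilde y_l$ at $x_{i_l}$ with center $0$, radius $R$ and accuracy $\bar h_k$. Form
>    $$W=V\hat\theta+\frac1m\sum_{l=1}^mx_{i_l}\big(\tilde y_l-x_{i_l}^\top\hat\theta\big).$$
>    - (b) Boost (a) by Lemma 2, in $\ell_\infty$ and with failure probability $2^{-k-1}\delta$. Set $\hat\theta=\operatorname{Lasso}(\widehat W,\lambda_k)$.
> 3. Return $\hat\theta$.

**Theorem 3 (Alignment without labels).** *Under Assumptions 1 and 2 and the two bounds above, with probability at least $1-\delta$ the output of CL is supported in $S$ and satisfies $\|\hat\theta-\theta^*\|_\infty\le v$. The algorithm uses no labels. On every sample path, its number of comparisons is*

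$$O\left(\Lambda\,\frac{s^{1-\kappa}\log(2d/\delta)}{c^2v^{2\kappa}}\right)+\widetilde O\left(\frac s{\mu^2}\right).$$

Taking $v=r$ solves the alignment problem however small the nonzero coefficients are. If they are at least $\beta$ in magnitude, taking $v=\beta/2$ recovers $S$ exactly and supplies a valid input to SCS. The cost grows with $L$ as $L^2$, up to logarithms, so a Gaussian design loses only logarithmic factors.

## 6. Optimality and the LNCA Condition

For $\beta>0$, let $\Theta$ be the set of vectors with exactly $s$ nonzero entries, all of magnitude in $[\beta,\bar\beta]$. Assume $\bar\beta\ge\beta+64r$.

**Theorem 4 (Lower bound).** *Let the label noise be $\mathcal N(0,\sigma^2)$. There is a symmetric random utility evaluator satisfying Assumption 2, and a constant $c_0>0$ depending only on $L$, with the following property.*

*Consider any randomized adaptive algorithm that requests at most $N_1$ labels and $N_2$ comparisons, in any order and at any points of $[-L,L]^d$. Suppose it solves the $(\varepsilon,1/4)$-alignment problem for every $\theta^*\in\Theta$. Then, for each of the two pairs*

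$$(v,\ell)=(r,1)\qquad\text{and}\qquad(v,\ell)=\big(\max\{\beta,r\},\ \log(2d/s)\big),$$

*we have*

$$N_1\ge c_0\frac{\sigma^2\ell}{v^2}\qquad\text{or}\qquad N_2\ge c_0\frac{s\,\ell}{g(\sqrt s\,v)^2}.\tag{6.1}$$

*If comparisons are made only at coordinate vectors, $g(\sqrt s\,v)$ can be replaced by $g(v)$.*

The first pair gives the cost of refinement, and the second gives the cost of feature selection. Since

$$\frac{s}{g(\sqrt s\,v)^2}=\max\Big\{\frac{s^{1-\kappa}}{c^2v^{2\kappa}},\ \frac{s}{\mu^2}\Big\},$$

both comparison terms in our upper bounds are needed. The last sentence of the theorem shows that (1.1) has the right exponent for coordinate comparisons.

Define the price of precision $v$ as

$$\Phi(v)=\min\left\{\frac{\sigma^2}{v^2},\ \frac{s^{1-\kappa}}{c^2v^{2\kappa}}\right\}.$$

Let $N^*$ be the least total number of queries on the pool that solves the alignment problem for all $\theta^*\in\Theta$, all admissible label noise and all admissible evaluators.

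**Corollary 1 (Minimax sample complexity).** *Fix $\delta\le1/4$ and $\varrho<\infty$, and let $d\ge s^2$. Suppose the pool has entries in $[-L,L]$ and satisfies Assumption 1 for every support of size $s$. Put*

$$\Psi=\Phi(r)+\Phi(\max\{\beta,r\})\log(2d).$$

*Then, with constants that may also depend on $\delta$ and $\varrho$,*

$$\Omega(\Psi)\le N^*\le O(\Lambda\Psi)+\widetilde O(s/\mu^2).$$

Any sign matrix with orthogonal columns is such a pool.

The minimum in $\Phi(r)$ is attained by comparisons exactly when

$$c^2\sigma^2\ge\big(\varepsilon\,s^{1/2-1/\varrho}\big)^{2-2\kappa}.\tag{6.2}$$

If (6.2) holds, comparisons reduce the refinement term by the ratio of its two sides. If it fails, labels attain the minimum in both terms of $\Psi$, and no use of comparisons improves the leading order. Thus (6.2) is the sharp form of the LNCA condition.

For $\varrho=2$ it reads $c^2\sigma^2\ge\varepsilon^{2-2\kappa}$, without the factor $s^\kappa$ of Cao and Bayati's Proposition 2. Their leading example has $\kappa=1$, and there the requirement $\sigma^2\gtrsim s$ becomes $\sigma\gtrsim1/c$.

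## 7. Discussion and Concluding Remarks

Labels and comparisons are two ways of buying a nearly unbiased prediction, and either can pay for feature selection or for refinement. In the setting of Corollary 1, choosing the cheaper one for each task is optimal up to the stated factors. Interleaving them in a more elaborate way gains nothing further.

Several questions remain. For asymmetric evaluators with $\kappa=1$, our bounds differ by $\log^2(2s)$. We have not optimized the dependence on $\delta$ or the logarithms in the $s/\mu^2$ term. Like SL+LHF, our algorithms take $c,\kappa,\mu$ as inputs. Finally, our constants are large, and we have not tested the algorithms on data.

## References

Agarwal A, Negahban S, Wainwright MJ (2012) Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*.

Arias-Castro E, Candès EJ, Davenport MA (2013) On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59(1).

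Asi H, Carmon Y, Jambulapati A, Jin Y, Sidford A (2021) Stochastic bias-reduced gradient methods. *NeurIPS*.

Baraniuk R, Foucart S, Needell D, Plan Y, Wootters M (2017) Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Trans. Inform. Theory* 63(6).

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41(6). arXiv:0808.0163.

Cao J, Bayati M (2024) A probabilistic approach for model alignment with human comparisons. arXiv:2403.10771.

Castro RM, Nowak RD (2008) Minimax bounds for active learning. *IEEE Trans. Inform. Theory* 54(5).

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press).

Chen X, Price E (2019) Active regression via linear-sample sparsification. *COLT*.

Chen Z, Li J, Tian K, Zhu Y (2026) Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

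Dong Z, Hou X, Wu R, Zhang L (2026) Labels or preferences? Budget-constrained learning with human judgments over AI-generated outputs. arXiv:2601.13458.

Frazier PI, Henderson SG, Waeber R (2019) Probabilistic bisection converges almost as quickly as stochastic approximation. *Math. Oper. Res.* 44(2).

Ge L, Juba B, Vorobeychik Y (2024) Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612.

Horstein M (1963) Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory* 9(3).

Johnson R, Zhang T (2013) Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

McLeish D (2011) A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17(4).

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63(5).

Wainwright MJ (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55(5).

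Wang Y, Singh A (2016) Noise-adaptive margin-based active learning and lower bounds under Tsybakov noise condition. *AAAI*.

Zhang C, Li Y (2021) Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*.

## Appendix A. Proofs

### A.1. Proofs in Section 4

Write $y=y_x$.

**Proof of Lemma 1.** Consider the invariant $|y-t_k|\le R_k$, which holds at $k=0$. Suppose it holds at some $k<K$, and put $j=K-k$.

If $|y-t_k|\le R_k/2$, either move preserves the invariant. Otherwise the move toward $y$ preserves it, and each vote has drift at least $g(R_k/2)$ in that direction. By Hoeffding's inequality, the other move has probability at most $\exp(-n_kg(R_k/2)^2/2)\le e^{-2j}$.

If the invariant never fails, the final error is at most $h/2$. If it first fails in step $k$, the final error is at most

$$R_k+\sum_{i\ge k}R_i/4\le2R_k\le(4/3)^jh.$$

Since $16/(9e^2)<1/4$,

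$$\mathbb E(t_K-y)^2\le h^2/4+h^2\sum_{j\ge1}4^{-j}\le h^2.$$

For the cost, minimality of $K$ gives $R_k>(4/3)^{j-1}h/2$. Hence

$$n_k\le5j\big[c^{-2}(h/4)^{-2\kappa}(3/4)^{2\kappa(j-1)}+\mu^{-2}\big].$$

Sum over $j=1,\dots,K$ and use $K=O(\log(2+R/h))$. □

**Proof of Proposition 1.** *The rule (4.1).* For the analysis, generate all of $\hat y_0,\dots,\hat y_J$ independently of $G$. The variables $M_j=q^{-j}\mathbf 1(G\ge j)$ form a martingale with $M_0=1$ and $\mathbb E(M_j-M_{j-1})^2\le q^{-j}$. Summation by parts gives

$$\tilde y-\hat y_J=\sum_{j=1}^J(M_j-1)(\hat y_j-\hat y_{j-1})=\sum_{j=1}^J(M_j-M_{j-1})(\hat y_J-\hat y_{j-1}).$$

Given the $\hat y_j$, the terms of the last sum are centered and orthogonal. Therefore $\mathbb E\tilde y=\mathbb E\hat y_J$, and by Lemma 1 the bias is at most $h_J\le\omega h$. Also,

$$\mathbb E(\tilde y-y)^2\le h_J^2+\sum_{j=1}^Jq^{-j}(2h_{j-1})^2\le16\,\Gamma h_0^2=h^2.$$

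The cost is a function of $G$, and run $j$ is made with probability $q^j$. We have $\sum_jq^j\le2$ and

$$\sum_{j=0}^Jq^jh_j^{-2\kappa}=\Gamma h_0^{-2\kappa}=16^\kappa\,\Gamma^{1+\kappa}h^{-2\kappa}.$$

If $\kappa<1$, then $\Gamma\le1/(1-2^{\kappa-1})$. In all cases $\Gamma\le J+1\le2/\omega$, so $\log(2+R/h_J)=O(\log((2+R/h)/\omega))$. Lemma 1 now gives the stated mean cost.

*The symmetric rule.* The enlarged interval always contains $y$, so Lemma 1 gives the mean-square bound and the cost. For $|v|\le R+R/\omega$, let $B(v)$ be the bias of the run with center $y+v$. Then $|B(v)|\le h$. By symmetry, reflection about $y$ maps the law of this run to that of the run with center $y-v$. Hence $B$ is odd.

With $v_0=t_0-y$,

$$\mathbb E\tilde y-y=\frac\omega{2R}\int_{v_0-R/\omega}^{v_0+R/\omega}B(v)\,dv.$$

The integral over $|v|\le R/\omega-|v_0|$ vanishes. The rest of the range has length $2|v_0|\le2R$, so the bias is at most $\omega h$. □

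### A.2. Proofs in Section 5

**Proof of Lemma 2.** By Markov's inequality, a draw of the coins is accepted with probability at least $1/2$. Conditioning on acceptance therefore leaves each coordinate with mean-square error at most $2\nu^2$.

Put $\xi_j=|\widehat W_j-\vartheta_j|/(3\nu)$. If $\xi_j>t$, then at least $p+1$ runs err by more than $3\nu t$ in coordinate $j$. Thus

$$\mathbb P(\xi_j>t)\le\binom{2p+1}{p+1}\Big(\frac2{9t^2}\Big)^{p+1}\le t^{-2p-2}.$$

Integrating gives $\mathbb E\xi_j^p\le1+p/(p+2)\le2$.

Suppose $\varrho\le p$. Markov's inequality gives $\|\xi\|_p\le2k^{1/p}$ except with probability $2^{1-p}\le\delta$. On this event, $\|\xi\|_\varrho\le k^{1/\varrho-1/p}\|\xi\|_p\le2k^{1/\varrho}$.

Suppose $\varrho>p$. Then $p\ge\log_2(2k/\delta)$, so $\|\xi\|_\infty\le2$ except with probability $k2^{1-p}\le\delta$. Again $\|\xi\|_\varrho\le2k^{1/\varrho}$. □

**Proof of Theorem 1.** Each search interval contains its target, because $|x_i^\top(\theta^{(1)}-\theta^*)|\le\beta\|z_i\|_1$.

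Consider one run of Step 2, and put $\eta_i=\sqrt{w_i}(\tilde y_i-y_{x_i})$. There are at most $8s$ of these variables, and they are independent. By Proposition 1, $\mathbb E\eta_i^2\le\tau^2$ and $|\mathbb E\eta_i|\le\omega\tau$. With $a_{ji}=\sqrt{w_i}(A^{-1}z_i)_j$,

$$W_j-\theta_j^*=\sum_ia_{ji}\eta_i,\qquad\sum_ia_{ji}^2=(A^{-1})_{jj}\le1/c_{\min}.$$

The variance of $W_j$ is therefore at most $\tau^2/c_{\min}$. By Cauchy–Schwarz, its squared bias is at most $8s\omega^2\tau^2/c_{\min}=\tau^2/c_{\min}$. Hence

$$\mathbb E(W_j-\theta_j^*)^2\le2r^2/81\le(r/6)^2.$$

Lemma 2 gives $\ell_\varrho$ error at most $rs^{1/\varrho}=\varepsilon$ with probability at least $1-\delta$.

For the cost, Hölder's inequality and (5.1) give

$$\sum_{i:w_i>0}(\tau/\sqrt{w_i})^{-2\kappa}\le\tau^{-2\kappa}(8s)^{1-\kappa}9^\kappa=O\big(s^{1-\kappa}c_{\min}^{-\kappa}r^{-2\kappa}\big).$$

Moreover, $w_i\|z_i\|_1^2\le s\operatorname{tr}A\le9C^2s^2$. So every ratio of radius to accuracy is at most $3Cs\beta/\tau$. Proposition 1 now bounds the mean cost of one run. The boosted procedure never spends more than $2(2p+1)$ times this mean. □

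**Proof of Lemma 3.** Let $F$ be the objective. Let $\hat\theta$ minimize $F$ among vectors supported in $S$; it exists because $V_S\succ0$. Put $e=f-V\theta^*$ and $u=\hat\theta-\theta^*$. Stationarity gives

$$V_Su_S=e_S-\lambda\zeta,\qquad\zeta\in\partial\|\hat\theta_S\|_1.$$

Thus $\|V_Su_S\|_\infty\le\|e\|_\infty+\lambda\le2\lambda$. It follows that $\|u\|_\infty\le2\lambda/\alpha_2$ and $\|u\|_V^2=u_S^\top V_Su_S\le4s\lambda^2/\alpha_2$.

For $j\notin S$,

$$|(f-V\hat\theta)_j|=\big|e_j-(V_S^{-1}V_{Sj})^\top V_Su_S\big|\le\|e\|_\infty+\alpha_1(\|e\|_\infty+\lambda)\le\frac{1+\alpha_1}2\lambda.$$

Expanding $F$ around $\hat\theta$ therefore gives, for every $u'\in\mathbb R^d$,

$$F(\hat\theta+u')-F(\hat\theta)\ge\tfrac12\|u'\|_V^2+\tfrac12(1-\alpha_1)\lambda\|u'_{S^c}\|_1.$$

The right side is positive unless $u'=0$. So $\hat\theta$ is the unique global minimizer. □

**Proof of Theorem 2.** Each coordinate of $X^\top Y/n-V\theta^*$ is centered and sub-Gaussian with parameter $C\sigma/\sqrt n$. With probability at least $1-\delta$, all coordinates are bounded in magnitude by

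$$C\sigma\sqrt{2\log(2d/\delta)/n}\le(1-\alpha_1)\alpha_2\beta/16.$$

On this event, Lemma 3 with $\lambda=\alpha_2\beta/4$ gives $\hat S\subseteq S$ and $\|\theta^{(1)}-\theta^*\|_\infty\le\beta/2$. Hence $\hat S=S$, and Theorem 1 applies conditionally on the labels.

The cost calculation in Theorem 1 uses only the support size, the eigenvalue bound and $V_{jj}\le C^2$. The first two are checked before SCS is called, so the cost bound holds on every path. □

**Proof of Theorem 3.** We maintain the invariant $\|\hat\theta-\theta^*\|_V\le\bar h_k$ at the start of round $k$. All true predictions lie in $[-R,R]$. So the search intervals are valid, and the invariant holds for $k=K$.

Condition on a history for which the invariant holds in round $k$. In one run of Step 2(a), Proposition 1 gives

$$\|\mathbb EW-V\theta^*\|_\infty\le L\omega\bar h_k.$$

The $m$ summands are independent. Each of their coordinates has second moment at most

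$$2L^2\big(\bar h_k^2+\|\hat\theta-\theta^*\|_V^2\big)\le4L^2\bar h_k^2.$$

By the choice of $m$ and $\omega$,

$$\mathbb E\big(W_j-(V\theta^*)_j\big)^2\le\frac{5L^2\bar h_k^2}m=\frac{80L^2s\lambda_k^2}{\alpha_2m}\le\Big(\frac{(1-\alpha_1)\lambda_k}{24}\Big)^2.$$

By Lemma 2, the hypothesis of Lemma 3 holds except with probability $2^{-k-1}\delta$. The new iterate is then supported in $S$ and satisfies

$$\|\hat\theta-\theta^*\|_\infty\le2^kv,\qquad\|\hat\theta-\theta^*\|_V\le\bar h_k/2=\bar h_{k-1}.$$

This restores the invariant. The failure probabilities sum to at most $\delta$, and round $0$ gives the stated accuracy.

Round $k$ makes $O(\log(2d/\delta)+k)$ runs, and $\bar h_k=2^{k+1}v\sqrt{\alpha_2s}$. On every path, the total cost is therefore

$$O\left(\sum_{k=0}^Km\Big(\log\frac{2d}\delta+k\Big)\Big[\frac{\Lambda\,4^{-\kappa k}}{c^2(sv^2)^\kappa}+\frac1{\mu^2}\log^2\big(\sqrt m\,(2+R/\bar h_0)\big)\Big]\right).$$

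Since $m=O(s)$, $\sum_k(k+1)4^{-\kappa k}<\infty$ and $K$ is logarithmic, the bound follows. □

### A.3. Proofs in Section 6

**Proof of Theorem 4.**

*Step 1: the evaluator.* Put $D(u)=2\gamma\operatorname{artanh}g(u)$ and

$$\phi(u)=\sum_{k\ge0}D\big((u-\Delta/2-k\Delta)_+\big),\qquad u\ge0.$$

The function $\phi$ is continuous and nondecreasing, with $\phi(0)=0$. It satisfies $\phi(u+\Delta/2)-\phi(|u-\Delta/2|)=D(u)$. Give a prediction $y'$ on $x$ the utility $-\phi(|y'-y_x|)$. Then

$$b_x(t)=\psi(y_x-t),\qquad\psi(u)=\operatorname{sgn}(u)\,g(|u|).$$

This evaluator is symmetric and satisfies Assumption 2.

Since $g$ is nondecreasing and subadditive, $|\psi(u)-\psi(u')|\le2g(|u-u'|)$. Let $P_u$ be the law of a random sign with mean $\psi(u)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using $|\psi|\le1/2$, we obtain

$$\mathrm{KL}(P_u\|P_{u'})\le\frac{(\psi(u)-\psi(u'))^2}{1-\psi(u')^2}\le6\,g(|u-u'|)^2.\tag{A.1}$$

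*Step 2: the prior.* We use one prior for each pair $(v,\ell)$.

- For the first pair, set $M=1$, $a=32r$ and $\theta^0=(\beta+a)\sum_{j\le s}e_j$.
- For the second pair, set $M=\lfloor d/s\rfloor$, $a=\max\{\beta,32r\}$ and $\theta^0=0$.

Split the first $sM$ coordinates into $s$ blocks of size $M$. Let $\xi^1,\dots,\xi^s$ be independent, with $\xi^l$ uniform on the $2M$ signed coordinate vectors of block $l$. Put

$$\theta^*=\theta^0+a\sum_l\xi^l,\qquad H=s\log(2M).$$

In both cases $\theta^*\in\Theta$, $a\le32v$ and $H\ge s\ell/2$.

*Step 3: the information needed.* Round each block of $(\hat\theta-\theta^0)/a$ to a nearest signed coordinate vector in $\ell_\infty$. A wrongly rounded block contains a coordinate where $\hat\theta$ errs by at least $a/2\ge16r$. So whenever $\|\hat\theta-\theta^*\|_\varrho\le rs^{1/\varrho}$, at most $s/16$ blocks are wrong. The average error probability of a block is thus at most $1/4+1/16=5/16$.

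Let $\mathrm h$ be the binary entropy in nats. Independence of the blocks, Fano's inequality and concavity give

$$I(\theta^*;\hat\theta)\ge s\Big[\log(2M)-\mathrm h\big(\tfrac5{16}\big)-\tfrac5{16}\log(2M-1)\Big]\ge\frac H{10}.\tag{A.2}$$

The last step uses $\mathrm h(5/16)<0.622$. For $M=1$ it follows from $0.9\log2>0.622$. For $M\ge2$ it follows from $(11/16-1/10)\log4>0.622$.

*Step 4: an enlarged experiment.* Put $\varsigma=La\sqrt s$. If $N_1>\sigma^2H/(1600\varsigma^2)$, the first alternative of (6.1) holds. Assume the contrary. By adding unused queries, we may assume that exactly $N_1$ labels and $N_2$ comparisons are requested.

Assign precision $1/\sigma^2$ to each label query. If $N_2>0$, assign precision $w=H/(1600\varsigma^2N_2)$ to each comparison query. For every query at a point $x$, generate $T$ Gaussian observations of $x^\top\theta^*$ with fresh independent noise, each having $1/T$ of the assigned precision.

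For a label query, the algorithm receives the average of these observations, which has the correct law. For a comparison query, the observations are hidden from the algorithm, and the evaluator answers after they are generated. The algorithm's behavior is unchanged. The *record* consists of its random seed, all Gaussian observations and all answers.

Enumerate the Gaussian observations as $Y_k$, with query points $x_{(k)}$ and precisions $w_k$. Both $x_{(k)}$ and $w_k$ are determined by the preceding record. Choosing $T$ large, we have

$$40\varsigma^2w_k\le1,\qquad\sum_kw_k\le\frac H{800\varsigma^2}.\tag{A.3}$$

*Step 5: forecasting the queried predictions.* Define recursively

$$\theta_k=\theta^0+a\sum_l\bar\xi_k^l,\qquad\nabla_k=w_k\big(x_{(k)}^\top\theta_k-Y_k\big)x_{(k)}.$$

Here $\bar\xi_k^l$ is the average of the $2M$ possible values $\zeta$ of $\xi^l$, with weights proportional to $\exp(-40a\sum_{i<k}\nabla_i^\top\zeta)$.

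We use the standard pathwise bound for exponential weights. With $2M$ experts, learning rate $\eta$, and losses in $[-B_k,B_k]$ at step $k$, the regret is at most

$$\frac{\log(2M)}\eta+\frac\eta2\sum_kB_k^2.$$

It follows by applying Hoeffding's lemma to each increment of the logarithm of the total weight, as in Cesa-Bianchi and Lugosi (2006, proof of Theorem 2.2). Apply it in each block with $\eta=40$ and $B_k=a\|\nabla_k\|_\infty$. Adding over the blocks gives

$$\sum_k\nabla_k^\top(\theta_k-\theta^*)\le\frac H{40}+20\varsigma^2\sum_kw_k^2\big(x_{(k)}^\top\theta_k-Y_k\big)^2.$$

Let $E_k=x_{(k)}^\top(\theta_k-\theta^*)$ and $Q=\mathbb E\sum_kw_kE_k^2$, which is finite. Given $\theta^*$ and the past, the noise in $Y_k$ is centered with variance $1/w_k$. Taking expectations and using (A.3),

$$Q\le\frac H{40}+20\varsigma^2\,\mathbb E\sum_k\big(w_k^2E_k^2+w_k\big)\le\frac H{40}+\frac Q2+\frac H{40}.$$

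Hence $Q\le H/10$, however the algorithm chooses its queries.

*Step 6: the information obtained.* Expand $I(\theta^*;\text{record})$ by the chain rule. Each term is at most the expected divergence between the law of that observation given $\theta^*$ and the past, and any reference law determined by the past.

For $Y_k$, take the reference law $\mathcal N(x_{(k)}^\top\theta_k,1/w_k)$. These terms sum to at most $Q/2\le H/20$. If $N_2=0$, this contradicts (A.2). So $N_2>0$.

For a comparison $(x,t)$, let $\bar y$ be the average of the $T$ forecasts $x^\top\theta_k$ made for that query, and put $\bar E=\bar y-y_x$. Take the reference law $P_{\bar y-t}$. By (A.1), the divergence is at most $6g(|\bar E|)^2$. Convexity of the square gives

$$\mathbb E\sum_{\text{comparisons}}\bar E^2\le Q/w\le160\varsigma^2N_2.$$

The function $u\mapsto g(\sqrt u)^2=\min\{c^2u^\kappa,\mu^2\}$ is concave and nondecreasing. By Jensen's inequality, the comparisons therefore contribute at most $6N_2\,g(13\varsigma)^2$.

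Since $\hat\theta$ is a function of the record, (A.2) yields $H/10\le H/20+6N_2\,g(13\varsigma)^2$. That is,

$$N_2\ge\frac H{120\,g(13La\sqrt s)^2}.$$

Now use $a\le32v$, $H\ge s\ell/2$, and $g(tu)\le t\,g(u)$ for $t\ge1$. This gives the second alternative of (6.1).

If every comparison is made at a coordinate vector, then $|\bar E|\le2a$ always. The comparisons then contribute at most $6N_2\,g(2a)^2$, which proves the last claim. □

**Proof of Corollary 1.** Theorem 4 gives $N^*\ge c_0\,\ell\,\Phi(v)$ for both pairs. Since $d\ge s^2$, we have $\log(2d/s)\ge\frac12\log(2d)$. This proves the lower bound.

For the upper bound, suppose first that $\beta\le r$, and run CL with $v=r$. Otherwise run CL with $v=\beta/2$, followed by SCS with the checks of Section 5.2. Give each stage failure probability $\delta/2$. Theorems 1 and 3 bound the cost when comparisons are used.

In either algorithm, a pseudo-label of accuracy $h$ may be replaced by the average of $\lceil\sigma^2/h^2\rceil$ labels, and the accuracy proofs are unchanged. With this replacement, CL costs

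$$O\Big(\sum_{k=0}^Km\big(\log(2d/\delta)+k\big)\big(1+\sigma^2/\bar h_k^2\big)\Big)=O\big(\sigma^2v^{-2}\log(2d/\delta)\big)+\widetilde O(s).$$

By (5.1), SCS costs $O\big(p(s+\sigma^2/r^2)\big)$. Using the cheaper kind of query in each stage gives $O(\Lambda\Psi)+\widetilde O(s/\mu^2)$. □
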